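\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Scal}{\operatorname{Scal}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SPD}{\operatorname{Sym}_{++}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\AI}{\mathrm{AI}}
\newcommand{\Cv}[1]{(\mathrm{C}_{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Sharp Conditioning Lower Bound for Complete Metrics on Symmetric
Positive Definite Matrices with Geodesically Convex Gaussian Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

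\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the advantages of the Alpha-Procrustes (AP)
geometries for optimization over symmetric positive definite (SPD) matrices can
be obtained with a geodesically complete metric. Zhou, Yano and Sugiyama
established three such advantages for $\alpha\neq0$: Hessian condition number
bounds that do not depend on the scale of the minimizer, nonnegative curvature,
and geodesic convexity of $\tr(AP^{2\alpha})$, $A\succeq0$, and
$-\log\det P^{2\alpha}$.

We consider an arbitrary complete metric on $n\times n$ SPD matrices, $n\ge2$,
for which these functions are geodesically convex. No invariance is assumed. We
prove that, for every $\kappa\ge1$, the supremum of the Riemannian Hessian
condition number of least squares over minimizers of condition number $\kappa$
is at least $\kappa^2$. For $0<|\alpha|\le1$ the bound is attained exactly. At
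$\alpha=1/2$, where the hypothesis says that all Gaussian negative
log-likelihoods are geodesically convex, it is attained by the Affine-Invariant
metric. If the metric also has nonnegative scalar curvature, the supremum is
infinite, even for $\kappa=1$. Thus the three advantages together force
incompleteness, although any two are compatible with completeness. The proofs
rest on a volume monotonicity formula. The same formula shows that the only
scale-invariant metrics making all Gaussian negative log-likelihoods
geodesically convex are the affine-invariant ones. For minimizers normalized to
have largest eigenvalue one, the exponent two remains necessary, and at
$\alpha=1/2$ an integral test determines which regularly behaved logarithmic
factors can be gained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Symmetric positive definite (SPD) matrices are the unknowns in covariance
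estimation \cite{wiesel}, diffusion tensor imaging \cite{pennec}, and many
problems of geometric optimization \cite{sra}. A Riemannian algorithm for such a
problem starts from a choice of metric on the manifold $\SPD(n)$. This choice
determines which objectives are geodesically convex. It determines the condition
number of the Riemannian Hessian at a minimizer $P^\star$, and with it the local
rate of steepest descent \cite{boumal}. It also determines whether the manifold
is complete, that is, whether geodesic steps of every length are defined.

The standard metrics behave differently in these respects. The Affine-Invariant
(AI) metric \cite{pennec} is complete, and it makes the Gaussian losses
\begin{equation}\label{eq:gauss}
P\longmapsto \tr(AP)-\log\det P,\qquad A\succ0,
\end{equation}
geodesically convex. Up to constants, these are the negative log-likelihoods of
a precision matrix $P$ given a sample covariance $A$. For least squares, however,
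the AI Hessian has condition number $\kappa(P^\star)^2$. Han, Mishra, Jawanpuria
and Gao \cite{han} showed that the Bures--Wasserstein (BW) metric lowers this
number to $\kappa(P^\star)$ and keeps \eqref{eq:gauss} convex. Zhou, Yano and
Sugiyama \cite{zhou} extended the comparison to the Alpha-Procrustes metrics
$\AP_\alpha$ of Minh \cite{minh}. They proved that the condition number is at
most $2$ under $\AP_1$. They also proved that, for every $\alpha\ne0$, the metric
$\AP_\alpha$ has nonnegative sectional curvature and makes \eqref{eq:gauss}
convex after the substitution $P\mapsto P^{2\alpha}$. All these metrics with
$\alpha\ne0$ are incomplete.

The lower bounds known to us concern structured families. The closest is due to
Li, Mishra, Jawanpuria and Mostajeran \cite[Proposition~3]{li}. It applies to the
kernel metrics of Hiai and Petz \cite{hiai}, which divide each entry of a tangent
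vector, in the eigenbasis of $P$, by a weight depending on two eigenvalues. If
the weight is homogeneous of degree $r$, the condition number for least squares
is at least $\kappa(P^\star)^{|r|}$, and completeness requires $r=2$. This
conclusion depends on the kernel form. For instance, the metric
$\|P^{-1}\|_F^2\tr(XY)$ is complete, because it dominates the AI metric, and its
condition number is one.

In this work, we replace all assumptions on the form of the metric by the
convexity property obtained in \cite{zhou}. Our contributions are as follows.

\begin{enumerate}
\item For every complete metric with this convexity property and every SPD
matrix $P$, the condition number for least squares has supremum at least
$\kappa(P)^2$ over the minimizers $\tau P$, $\tau>0$
(Theorem~\ref{thm:main}). For $0<|\alpha|\le1$, this is sharp for every $n\ge2$
and every $P$, including the constant (Proposition~\ref{prop:sharp}).

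\item A scale-invariant metric makes all the losses \eqref{eq:gauss}
geodesically convex if and only if it is affine-invariant
(Theorem~\ref{thm:rigid}). The usual characterization of these metrics assumes
invariance under all congruences \cite{tp23}. Here that invariance is a
conclusion.

\item No complete metric combines the convexity property, nonnegative scalar
curvature, and a finite conditioning bound depending only on $\kappa(P^\star)$
(Theorem~\ref{thm:curv}). Any two of the three can be combined with
completeness.

\item If minimizers are normalized by $\lambda_{\max}(P^\star)=1$, complete
metrics with the convexity property still cannot lower the exponent two
(Theorem~\ref{thm:fixed}). At $\alpha=1/2$, we construct such metrics that gain
a factor $\log^2\kappa(P^\star)$ (Proposition~\ref{prop:graph}). No higher power
of the logarithm can be gained.
\end{enumerate}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:coord} expresses
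the convexity property in coordinates and derives the monotonicity formula and
the rigidity theorem. Section~\ref{sec:cond} proves the lower bound.
Section~\ref{sec:curv} treats curvature, and Section~\ref{sec:fixed} treats
normalized minimizers.

\section{Riemannian Metrics and the Convexity Property}\label{sec:setting}

In this section, we define the quantities to be compared and recall the
affine-invariant metrics. Throughout, $n\ge2$, all metrics are smooth, and
\[
d:=\dim\Sym(n)=\frac{n(n+1)}2 .
\]
Every tangent space of $\SPD(n)$ is identified with $\Sym(n)$, which carries the
Frobenius inner product $\langle X,Y\rangle_F=\tr(XY)$. We write $\tr$ for the
trace of a matrix and $\Tr$ for the trace of a linear operator on $\Sym(n)$. The
symbol $\kappa(\cdot)$ denotes the ratio of the largest to the smallest
eigenvalue.

As in \cite{zhou}, the metric operator of a metric $g$ is defined by
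$g_P(X,Y)=\langle X,M_g(P)Y\rangle_F$. We set
\[
K_g(P):=\kappa\bigl(M_g(P)\bigr).
\]
Suppose that $f$ has a minimizer $P^\star$ with positive definite Euclidean
Hessian $H_E$. Its Riemannian Hessian there is $H_g=M_g(P^\star)^{-1}H_E$. The
extreme eigenvalues of $H_g$ are the extreme values of
$\langle X,H_EX\rangle_F/g_{P^\star}(X,X)$, so
\begin{equation}\label{eq:hess}
\frac{K_g(P^\star)}{\kappa(H_E)}\le\kappa(H_g)\le K_g(P^\star)\,\kappa(H_E).
\end{equation}
In particular, $K_g(P^\star)$ is exactly the Hessian condition number of the
least-squares objective $\frac12\|P-P^\star\|_F^2$ at its minimizer.

\begin{definition}[Convexity property]
Let $\alpha\ne0$. A metric $g$ on $\SPD(n)$ has property $\Cv{\alpha}$ if the
functions
\[
P\mapsto\tr(AP^{2\alpha})\quad\text{for all }A\succeq0,
\qquad\text{and}\qquad P\mapsto-\log\det(P^{2\alpha})
\]
are convex along all geodesics of $g$.
\end{definition}

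These are the first and third of the transferred functions in
\cite[Section~6]{zhou}; the second will not be needed. Replacing $A$ by $sA$ in
\eqref{eq:gauss} and letting $s\to0$ or $s\to\infty$ shows that $\Cv{1/2}$ is
equivalent to the geodesic convexity of all Gaussian losses.

Let $\Phi_\alpha(P):=P^{2\alpha}$, which is a diffeomorphism of $\SPD(n)$. A
metric $\widetilde g$ has property $\Cv{1/2}$ if and only if its pullback
$\Phi_\alpha^*\widetilde g$ has property $\Cv{\alpha}$. This is the transfer
principle of \cite{zhou}, applied to an arbitrary metric. The BW geodesics
$(I+tY)P(I+tY)$ show directly that BW has property $\Cv{1/2}$. Since $\AP_\alpha$
is a constant multiple of its pullback, $\AP_\alpha$ has property $\Cv{\alpha}$.

A metric is \emph{homogeneous} if $g_{tP}(tX,tY)=t^{q}g_P(X,Y)$ for some
$q\in\mathbb R$ and all $t>0$, and \emph{scale-invariant} if this holds with
$q=0$. For a homogeneous metric, $K_g$ is constant on every ray $\{tP:t>0\}$. If
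$q\neq0$, one end of each ray has finite length. Hence a complete homogeneous
metric is scale-invariant. The metric $\AP_\alpha$ has $q=2\alpha$.

The \emph{affine-invariant metrics} are
\[
g^{a,b}_P(X,Y)=a\tr(P^{-1}XP^{-1}Y)+b\tr(P^{-1}X)\tr(P^{-1}Y),
\qquad a>0,\quad a+nb>0,
\]
and the AI metric is $g^{1,0}$. We use the following standard facts; see
\cite{tp23}. Each $g^{a,b}$ is complete and has constant, strictly negative
scalar curvature. All of them have the same Levi--Civita connection
$\nabla^{\AI}$. Its geodesic equation is $\ddot P=\dot PP^{-1}\dot P$, and its
curvature tensor at $I$ is $R(X,Y)Z=-\frac14[[X,Y],Z]$. The pullbacks
$\Phi_\alpha^*g^{a,b}$ are, up to normalization, the power-affine metrics of
Thanwerdas and Pennec \cite{tp19}.

\begin{lemma}[Metrics compatible with the AI connection]\label{lem:hol}
Every Riemannian metric on $\SPD(n)$ that is parallel for $\nabla^{\AI}$ is one
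of the metrics $g^{a,b}$.
\end{lemma}

This is a standard holonomy argument, which we include in
Appendix~\ref{app:hol}.

\section{Coordinate Representation of the Convexity Property}\label{sec:coord}

In this section, we show that $\Cv{1/2}$ confines the Christoffel symbols to a
compact convex set, and that the AI connection is the unique maximizer of a
linear functional on this set.

\subsection{Coordinate representation of the connection}

Write the Levi--Civita connection of $g$ as
\[
\nabla_XY=DY[X]-\Gamma_P(X,Y),
\]
where $\Gamma_P:\Sym(n)\times\Sym(n)\to\Sym(n)$ is symmetric and bilinear. With
this sign, geodesics satisfy $\ddot P=\Gamma_P(\dot P,\dot P)$, and
\[
\Hess f(P)(X,X)=D^2f(P)[X,X]+Df(P)[\Gamma_P(X,X)].
\]
Applying this formula to $\tr(AP)$ and $-\log\det P$, we find that $\Cv{1/2}$ is
equivalent to
\begin{equation}\label{eq:conv}
\Gamma_P(X,X)\succeq0,\qquad
\tr\bigl(P^{-1}\Gamma_P(X,X)\bigr)\le\tr(P^{-1}XP^{-1}X)
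\end{equation}
for all $P$ and $X$. To remove the dependence on $P$, set
\[
\widehat\Gamma_P(X,Y):=
P^{-1/2}\,\Gamma_P\bigl(P^{1/2}XP^{1/2},P^{1/2}YP^{1/2}\bigr)\,P^{-1/2}.
\]

\begin{definition}[Admissible maps and their defect]
Let $\mathcal A$ be the set of symmetric bilinear maps
$B:\Sym(n)\times\Sym(n)\to\Sym(n)$ such that
\[
B(X,X)\succeq0,\qquad \tr B(X,X)\le\|X\|_F^2\qquad\text{for all }X\in\Sym(n).
\]
The defect of $B\in\mathcal A$ is $\delta(B):=d-\Tr B(I,\cdot)$.
\end{definition}

Thus \eqref{eq:conv} says that $\widehat\Gamma_P\in\mathcal A$ for every $P$. The
set $\mathcal A$ is closed. It is also bounded, since
$\|B(X,X)\|_F\le\tr B(X,X)\le\|X\|_F^2$. For the AI connection,
$\widehat\Gamma_P$ equals
\[
B_0(X,Y):=\tfrac12(XY+YX)\in\mathcal A
\]
at every point.

\begin{lemma}[Extremality of the AI connection]\label{lem:alg}
Every $B\in\mathcal A$ satisfies $\delta(B)\ge0$, with equality if and only if
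$B=B_0$. Moreover, for each $\varepsilon>0$ there is a constant $C_\varepsilon$
such that
\begin{equation}\label{eq:stab}
\|B-B_0\|\le\varepsilon+C_\varepsilon\,\delta(B)
\qquad\text{for all }B\in\mathcal A,
\end{equation}
where $\|\cdot\|$ is any fixed norm on bilinear maps.
\end{lemma}

\begin{proof}
Put $T(X):=B(I,X)$ and $U:=B(I,I)$. Let $X\in\Sym(n)$ have eigenvalues $x_i$ and
orthonormal eigenvectors $v_i$. Define
\[
N(X):=\sum_{i=1}^n v_i^\top B(X-x_iI,\,X-x_iI)\,v_i,
\qquad
S(X):=\|X\|_F^2-\tr B(X,X).
\]
Both are nonnegative because $B\in\mathcal A$. Expanding the first gives
\[
N(X)=\tr B(X,X)-2\langle X,T(X)\rangle_F+\tr(UX^2).
\]
In particular, $N$ is a quadratic form and does not depend on the choice of
eigenvectors.

Let $X_1,\dots,X_d$ be the Frobenius-orthonormal basis formed by the matrices
$e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$, $i<j$. Then
$\sum_kX_k^2=\frac{n+1}2I=\frac dnI$, and therefore
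\[
\sum_{k=1}^d\bigl(N(X_k)+S(X_k)\bigr)=d-2\Tr T+\frac dn\tr U .
\]
Since $\tr U=n-S(I)$, we obtain
\begin{equation}\label{eq:sos}
2\delta(B)=\sum_{k=1}^d\bigl(N(X_k)+S(X_k)\bigr)+\frac dn\,S(I)\ge0 .
\end{equation}

Clearly $\delta(B_0)=0$. Conversely, suppose that $\delta(B)=0$. By
\eqref{eq:sos}, the nonnegative quadratic forms $N$ and $S$ have trace zero, so
they vanish identically. Fix $X$ and put $Y_i:=X-x_iI$. Every summand of $N(X)$
vanishes, that is, $v_i^\top B(Y_i,Y_i)v_i=0$. We use this in two ways.

First, the nonnegative polynomial $s\mapsto v_i^\top B(Y_i+sI,Y_i+sI)v_i$
vanishes at $s=0$, so its derivative vanishes there. This gives
\begin{equation}\label{eq:diagT}
v_i^\top T(X)v_i=x_i\,v_i^\top Uv_i .
\end{equation}
Summing over $i$ yields $\tr T(X)=\tr(UX)$. On the other hand, polarizing the
identity $S=0$ yields $\tr T(X)=\tr X$. As $X$ is arbitrary, $U=I$.

Second, $B(Y_i,Y_i)$ is positive semidefinite, so $B(Y_i,Y_i)v_i=0$. Since
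$U=I$, this reads
\begin{equation}\label{eq:Bv}
B(X,X)v_i=2x_i\,T(X)v_i-x_i^2v_i .
\end{equation}
For $j\ne i$, take the inner product with $v_j$ and then exchange $i$ and $j$.
The matrices $B(X,X)$ and $T(X)$ are symmetric, so
\[
(x_i-x_j)\,v_j^\top T(X)v_i=0 .
\]
If $X$ has distinct eigenvalues, this and \eqref{eq:diagT} give $T(X)=X$, and
then \eqref{eq:Bv} gives $B(X,X)=X^2$. Such matrices are dense, so $B=B_0$.

Finally, the set $\{B\in\mathcal A:\|B-B_0\|\ge\varepsilon\}$ is compact. If it
is nonempty, $\delta$ has a positive minimum on it. Since $\mathcal A$ is
bounded, \eqref{eq:stab} follows.
\end{proof}

\subsection{Volume monotonicity and rigidity}

We next identify the defect geometrically. Let
\[
V_g(P):=\bigl(\det M_g(P)\bigr)^{1/2}(\det P)^{(n+1)/2}.
\]
This is the density of the Riemannian volume of $g$ with respect to that of the
AI metric.

\begin{proposition}[Monotonicity formula]\label{prop:mono}
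If $g$ has property $\Cv{1/2}$, then for every $P\in\SPD(n)$ and
$s\in\mathbb R$,
\begin{equation}\label{eq:mono}
\frac{\mathrm d}{\mathrm ds}\log V_g(e^sP)
=\delta\bigl(\widehat\Gamma_{e^sP}\bigr)\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The compatibility of $g$ with its connection is the equation
\begin{equation}\label{eq:compat}
DM_g(P)[Z]=-\Gamma_P(Z,\cdot)^*M_g(P)-M_g(P)\,\Gamma_P(Z,\cdot),
\end{equation}
where the star denotes the Frobenius adjoint. Hence the derivative of
$\frac12\log\det M_g$ in the direction $Z$ is $-\Tr\Gamma_P(Z,\cdot)$. We take
$Z=P$. The operator $\Gamma_P(P,\cdot)$ is conjugate to
$\widehat\Gamma_P(I,\cdot)$ by the map $X\mapsto P^{1/2}XP^{1/2}$, so the two
have the same trace. The derivative of $\frac{n+1}2\log\det P$ in the direction
$P$ is $d$. Thus $D\log V_g(P)[P]=\delta(\widehat\Gamma_P)$, which is
nonnegative by Lemma~\ref{lem:alg}.
\end{proof}

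For the AI, BW and Frobenius metrics, the defect is identically $0$, $d/2$ and
$d$, respectively. The case of equality gives the following characterization.

\begin{theorem}[Rigidity of scale-invariant metrics]\label{thm:rigid}
A scale-invariant Riemannian metric on $\SPD(n)$ makes all Gaussian losses
\eqref{eq:gauss} geodesically convex if and only if it is one of the
affine-invariant metrics $g^{a,b}$.

More generally, for $\alpha\ne0$, the scale-invariant metrics with property
$\Cv{\alpha}$ are exactly the metrics $\Phi_\alpha^*g^{a,b}$. These are also
exactly the complete homogeneous metrics with property $\Cv{\alpha}$.
\end{theorem}

\begin{proof}
Let $g$ be scale-invariant with property $\Cv{1/2}$. Then
$M_g(tP)=t^{-2}M_g(P)$, so $V_g(tP)=V_g(P)$. By Proposition~\ref{prop:mono} and
Lemma~\ref{lem:alg}, we have $\widehat\Gamma_P=B_0$ for every $P$. The
Levi--Civita connection of $g$ is therefore $\nabla^{\AI}$, and
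Lemma~\ref{lem:hol} gives $g=g^{a,b}$. Conversely, each $g^{a,b}$ is
scale-invariant, and it has property $\Cv{1/2}$ because $B_0\in\mathcal A$.

Since $\Phi_\alpha(tP)=t^{2\alpha}\Phi_\alpha(P)$, pullback by $\Phi_\alpha$ or
its inverse preserves scale invariance. This proves the statement for general
$\alpha$. The last assertion follows because complete homogeneous metrics are
scale-invariant and each $\Phi_\alpha^*g^{a,b}$ is complete.
\end{proof}

\section{Condition Number Lower Bounds for Complete Metrics}\label{sec:cond}

In this section, we remove the assumption of scale invariance. We follow a
familiar scheme from geometric analysis, in which a monotone quantity forces
suitable rescalings to approach its equality case. For $t>0$ and a fixed
$P_0\in\SPD(n)$, define the rescaled metric
\[
g^t_P(X,Y):=V_g(tP_0)^{-2/d}\,g_{tP}(tX,tY).
\]
It is a constant multiple of the pullback of $g$ by $P\mapsto tP$. Writing
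$\Gamma^t$ for its connection, we have
\begin{equation}\label{eq:scaling}
K_{g^t}(P)=K_g(tP),\qquad
\widehat\Gamma^{\,t}_P=\widehat\Gamma_{tP},\qquad
V_{g^t}(P)=\frac{V_g(tP)}{V_g(tP_0)} .
\end{equation}

\begin{theorem}[Behavior at the apex of the cone]\label{thm:apex}
Let $g$ have property $\Cv{1/2}$, and suppose that
$\sup_{0<t\le1}K_g(tP_0)<\infty$ for some $P_0\in\SPD(n)$. Then at least one of
the following holds.
\begin{enumerate}
\item[(a)] There are $C,\gamma>0$ such that, for all $0<t\le1$, the segment
$\{uP_0:0<u\le t\}$ has $g$-length at most $Ct^\gamma$. In particular, $g$ is
incomplete.
\item[(b)] There are a sequence $t_k\to0$ and an affine-invariant metric
$g^{a,b}$ such that $g^{t_k}\to g^{a,b}$ uniformly on compact sets. The first
derivatives are uniformly bounded on compact sets and converge in
$L^2_{\mathrm{loc}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the operators $M^t:=M_{g^t}$ uniformly for $0<t\le1$. By
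\eqref{eq:scaling}, the determinant of $M^t(P_0)$ does not depend on $t$, and its
condition number is bounded. Hence $M^t(P_0)$ and $M^t(P_0)^{-1}$ are bounded.

Let $\Omega\subset\SPD(n)$ be a compact convex set containing $P_0$. Since
$\widehat\Gamma^{\,t}_P\in\mathcal A$, the maps $\Gamma^t_P$ are bounded on
$\Omega$ uniformly in $t$. Equation \eqref{eq:compat} then gives, on $\Omega$,
\[
\|DM^t[Z]\|\le C_\Omega\|M^t\|\,\|Z\|_F,\qquad
\|D\bigl((M^t)^{-1}\bigr)[Z]\|\le C_\Omega\|(M^t)^{-1}\|\,\|Z\|_F .
\]
We apply Gr\"onwall's inequality along line segments starting at $P_0$ and
conclude that
\begin{equation}\label{eq:bounds}
M^t,\quad (M^t)^{-1},\quad DM^t\quad\text{and}\quad\log V_{g^t}
\quad\text{are bounded on $\Omega$, uniformly for }0<t\le1 .
\end{equation}

Now put $h(s):=-\log V_g(e^{-s}P_0)$ for $s\ge0$. This function is nondecreasing
by Proposition~\ref{prop:mono}. The speed of the curve $s\mapsto e^{-s}P_0$ is
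\[
e^{-h(s)/d}\,\bigl(g^{t}_{P_0}(P_0,P_0)\bigr)^{1/2}\le Ce^{-h(s)/d},
\qquad t=e^{-s}.
\]
If $\liminf_{s\to\infty}h(s)/s>0$, the speed decays exponentially, and
integration gives the length bound in (a). The curve leaves every compact set, so
$g$ is then incomplete.

It remains to treat the case $\liminf_{s\to\infty}h(s)/s=0$. For $P\in\Omega$
and $\sigma>0$, equations \eqref{eq:mono}, \eqref{eq:scaling} and
\eqref{eq:bounds} give
\[
\int_0^\sigma\delta\bigl(\widehat\Gamma_{e^{-s}P}\bigr)\,\mathrm ds
=\log V_g(P)-\log V_g(e^{-\sigma}P)\le h(\sigma)+C'_\Omega .
\]
We integrate over $\Omega$ with respect to Lebesgue measure and divide by
$\sigma$. The integrand is nonnegative, so
\[
\liminf_{s\to\infty}\int_\Omega
\delta\bigl(\widehat\Gamma_{e^{-s}P}\bigr)\,\mathrm dP=0 .
\]
Apply this to $\Omega_k:=\{P:k^{-1}P_0\preceq P\preceq kP_0\}$. We obtain numbers
$t_k\le1/k$ with
\[
\int_{\Omega_k}\delta\bigl(\widehat\Gamma^{\,t_k}_P\bigr)\,\mathrm dP\le\frac1k .
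\]
By \eqref{eq:stab}, $\widehat\Gamma^{\,t_k}\to B_0$ in $L^1_{\mathrm{loc}}$.
These maps are uniformly bounded, so the convergence also holds in
$L^2_{\mathrm{loc}}$. Equivalently, $\Gamma^{t_k}$ converges in
$L^2_{\mathrm{loc}}$ to the coefficients $\Gamma^{\AI}$ of $\nabla^{\AI}$.

By \eqref{eq:bounds} and the Arzel\`a--Ascoli theorem, a subsequence of $M^{t_k}$
converges uniformly on compact sets to a continuous field $M^\infty$ of positive
definite operators. Along this subsequence, the right-hand side of
\eqref{eq:compat} converges in $L^2_{\mathrm{loc}}$. Hence so does $DM^{t_k}$,
and
\[
DM^\infty[Z]=-\Gamma^{\AI}(Z,\cdot)^*M^\infty-M^\infty\,\Gamma^{\AI}(Z,\cdot)
\]
in the sense of distributions. The right-hand side is continuous, so $M^\infty$
is $C^1$, and by iteration it is smooth. The equation says that the metric
defined by $M^\infty$ is parallel for $\nabla^{\AI}$. Lemma~\ref{lem:hol} now
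gives (b).
\end{proof}

We can now prove the main lower bound.

\begin{theorem}[Quadratic conditioning of complete metrics]\label{thm:main}
Let $n\ge2$ and $\alpha\ne0$, and let $g$ be a complete Riemannian metric on
$\SPD(n)$ with property $\Cv{\alpha}$. Then
\[
\sup_{\tau>0}K_g(\tau P)\ge\kappa(P)^2\qquad\text{for every }P\in\SPD(n).
\]
\end{theorem}

\begin{proof}
Fix $P$. We may assume that the supremum is finite. Write
$g=\Phi_\alpha^*\widetilde g$, so that $\widetilde g$ is complete and has
property $\Cv{1/2}$. We have
\[
\Phi_\alpha(\tau P)=\tau^{2\alpha}\Phi_\alpha(P),\qquad
D\Phi_\alpha(\tau P)=\tau^{2\alpha-1}D\Phi_\alpha(P).
\]
The ratio of the extreme singular values of $D\Phi_\alpha$ is therefore constant
on the ray through $P$. It follows that $K_{\widetilde g}$ is bounded on the ray
through $P_0:=\Phi_\alpha(P)$. Completeness excludes case (a) of
Theorem~\ref{thm:apex}, so $\widetilde g^{\,t_k}\to g^{a,b}$ for some $t_k\to0$.

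Set $\tau_k:=t_k^{1/(2\alpha)}$. The metric operator of
$\Phi_\alpha^*\widetilde g^{\,t_k}$ at $P$ is a scalar multiple of
$M_g(\tau_kP)$. Consequently,
\[
K_g(\tau_kP)\longrightarrow K_{\bar g}(P),\qquad
\bar g:=\Phi_\alpha^*g^{a,b}.
\]
Let $v$ be a unit eigenvector of $P$ with eigenvalue $\lambda$. Then
$\|vv^\top\|_F=1$ and
$D\Phi_\alpha(P)[vv^\top]=2\alpha\lambda^{2\alpha-1}vv^\top$, so
\[
\bar g_P(vv^\top,vv^\top)=\frac{4\alpha^2(a+b)}{\lambda^2}.
\]
Comparing these Rayleigh quotients for $\lambda=\lambda_{\min}(P)$ and
$\lambda=\lambda_{\max}(P)$ gives $K_{\bar g}(P)\ge\kappa(P)^2$.
\end{proof}

\subsection{Comparison with the AI and power-affine metrics}

The bound is attained on a range of $\alpha$ that includes the parameters of
both the BW and the $\AP_1$ geometry.

\begin{proposition}[Attainment of the bound]\label{prop:sharp}
For $0<|\alpha|\le1$, the metric $g=\Phi_\alpha^*g^{1,0}$ is complete, has
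property $\Cv{\alpha}$, and satisfies $K_g(P)=\kappa(P)^2$ for every $P$.
\end{proposition}

\begin{proof}
The first two assertions are part of Theorem~\ref{thm:rigid}. Work in an
eigenbasis of $P$, with eigenvalues $\lambda_i$. By the
Dalecki\u{\i}--Kre\u{\i}n formula \cite{bhatia}, $D\Phi_\alpha(P)$ multiplies the
entry $X_{ij}$ by the divided difference of $\lambda^{2\alpha}$ at
$(\lambda_i,\lambda_j)$. This gives
\[
g_P(X,X)=4\alpha^2\sum_{i,j}w_{ij}^2X_{ij}^2,\qquad
w_{ij}=\frac1{\sqrt{\lambda_i\lambda_j}}\,
\frac{\sinh(\alpha u)}{2\alpha\sinh(u/2)},\qquad
u=\Bigl|\log\frac{\lambda_i}{\lambda_j}\Bigr|,
\]
where the last quotient in $w_{ij}$ equals $1$ at $u=0$. For $u>0$ and
$0<|\alpha|\le1$, we have $u\le\sinh(\alpha u)/\alpha\le\sinh u$. Hence
\[
e^{-u/2}\le\frac{u}{2\sinh(u/2)}\le\frac{\sinh(\alpha u)}{2\alpha\sinh(u/2)}
\le\cosh(u/2)\le e^{u/2}.
\]
Thus $w_{ij}$ lies between $w_{ii}=1/\lambda_i$ and $w_{jj}=1/\lambda_j$, which
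proves the claim.
\end{proof}

Together with Theorem~\ref{thm:main}, this solves a minimax problem exactly. For
all $n\ge2$, $0<|\alpha|\le1$ and $\kappa_0\ge1$,
\[
\min_{\substack{g\text{ complete}\\ \text{with property }\Cv{\alpha}}}\ \
\sup_{\kappa(P)=\kappa_0}K_g(P)=\kappa_0^2 .
\]
Without completeness, the Frobenius metric gives the value $1$ at $\alpha=1/2$,
and the $\AP_1$ metric gives a value of at most $2$ at $\alpha=1$ \cite{zhou}.

\subsection{Example: trace regression}

Consider the objective used for comparison in \cite{zhou},
\[
f(P)=\frac1{2m}\sum_{i=1}^m\bigl(\tr(A_iP)-y_i\bigr)^2,
\qquad y_i=\tr(A_iP^\star).
\]
Fix sensing matrices $A_i\in\Sym(n)$ that span $\Sym(n)$. Then $H_E$ is positive
definite and does not depend on $P^\star$. For any complete metric with property
$\Cv{\alpha}$, Theorem~\ref{thm:main} and \eqref{eq:hess} give
\[
\sup_{\kappa(P^\star)=\kappa_0}\kappa(H_g)\ge\frac{\kappa_0^2}{\kappa(H_E)} .
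\]
The right-hand side is the lower bound proved for the AI metric in
\cite[Lemma~1]{han}. Under $\AP_1$, in contrast, $\kappa(H_g)\le2\kappa(H_E)$.

The bound limits the local rate of Riemannian steepest descent. With a fixed step
size $\theta$, the iteration $P\mapsto\Exp_P(-\theta\grad f(P))$ has differential
$\mathrm{Id}-\theta H_g$ at $P^\star$. For every $\theta$, its spectral radius is
at least $(\kappa(H_g)-1)/(\kappa(H_g)+1)$.

\section{Implications for Nonnegatively Curved Geometries}\label{sec:curv}

The metrics of Proposition~\ref{prop:sharp} have negative scalar curvature,
whereas the convergence analysis in \cite{zhou} uses nonnegative sectional
curvature. In this section, we show that adding even nonnegative scalar curvature
to the hypotheses of Theorem~\ref{thm:main} rules out every bound in terms of
$\kappa(P)$.

\begin{theorem}[Conditioning under nonnegative curvature]\label{thm:curv}
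Let $n\ge2$ and $\alpha\ne0$. Let $g$ be a complete Riemannian metric on
$\SPD(n)$ with property $\Cv{\alpha}$ and nonnegative scalar curvature. Then
\[
\sup_{\tau>0}K_g(\tau P)=\infty\qquad\text{for every }P\in\SPD(n).
\]
In particular, $K_g$ is unbounded on the multiples of the identity.
\end{theorem}

\begin{proof}
Suppose that the supremum is finite for some $P$. As in the proof of
Theorem~\ref{thm:main}, write $g=\Phi_\alpha^*\widetilde g$ and obtain metrics
$g_k:=\widetilde g^{\,t_k}$ that converge to some $g^{a,b}$ in the sense of
Theorem~\ref{thm:apex}(b). Each $g_k$ is isometric to a constant multiple of $g$,
so $\Scal_{g_k}\ge0$.

In linear coordinates on $\Sym(n)$, the scalar curvature of a metric with inverse
matrix $(G^{ij})$ and Christoffel symbols $C^l_{ij}$ is
\[
G^{ij}\bigl(\partial_lC^l_{ij}-\partial_jC^l_{il}
+C^l_{lm}C^m_{ij}-C^l_{jm}C^m_{il}\bigr),
\]
with summation over repeated indices. Let $\varphi\ge0$ be a nonzero smooth
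function with compact support in $\SPD(n)$. Integration by parts gives
\[
\int\varphi\,\Scal\,\mathrm dP
=\int\Bigl(-\partial_l(\varphi G^{ij})\,C^l_{ij}
+\partial_j(\varphi G^{ij})\,C^l_{il}
+\varphi\,G^{ij}\bigl(C^l_{lm}C^m_{ij}-C^l_{jm}C^m_{il}\bigr)\Bigr)\,\mathrm dP .
\]
For the metrics $g_k$, the coefficients $G^{ij}$ converge uniformly on the
support of $\varphi$. Their first derivatives and the Christoffel symbols
converge there in $L^2$. We may therefore pass to the limit on the right-hand
side, and we get
\[
0\le\lim_{k\to\infty}\int\varphi\,\Scal_{g_k}\,\mathrm dP
=\int\varphi\,\Scal_{g^{a,b}}\,\mathrm dP<0 .
\]
This is a contradiction.
\end{proof}

Hence every metric that shares the convexity, the curvature sign and the
scale-free conditioning of $\AP_\alpha$ is incomplete. Table~\ref{tab:metrics}
shows that any two of these properties are compatible with completeness. The
Log-Euclidean metric \cite{arsigny} is flat and scale-invariant, so by
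Theorem~\ref{thm:rigid} it has no property $\Cv{\alpha}$. The graph metric is
constructed in the next section. Pulling back the AI and graph metrics by
$\Phi_\alpha$ gives the corresponding examples for every $\alpha\ne0$.

\begin{table}[ht]
\centering
\caption{Completeness, convexity, curvature and conditioning of several metrics
on $\SPD(n)$. The last row is Proposition~\ref{prop:graph} with $\eta\equiv1$.}
\label{tab:metrics}
\medskip
\begin{tabular}{lcccc}
\toprule
metric & complete & convexity & sectional curvature $\ge0$ & $K_g(P)$\\
\midrule
$\AP_1$ & no & $\Cv{1}$ & yes & $\le2$\\
BW & no & $\Cv{1/2}$ & yes & $\kappa(P)$\\
Log-Euclidean & yes & none & yes & $\kappa(P)^2$\\
AI & yes & $\Cv{1/2}$ & no & $\kappa(P)^2$\\
graph of $-\log\det$ & yes & $\Cv{1/2}$ & yes & $1+\|P^{-1}\|_F^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Condition Number Estimates for Normalized Minimizers}\label{sec:fixed}

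The supremum in Theorem~\ref{thm:main} runs over all scales, as is appropriate
for bounds that depend only on $\kappa(P^\star)$. In this section, we ask how
much can be gained when the scale of the minimizer is known. We use the family
from the trace regression example of \cite{zhou},
\[
P_\varepsilon:=\diag(1,\dots,1,\varepsilon),\qquad 0<\varepsilon\le1,\qquad
\kappa(P_\varepsilon)=1/\varepsilon .
\]
The answer is an integral test, similar in form to the growth conditions on
dilatation in the theory of quasiconformal maps \cite{zorich}.

\begin{theorem}[Lower bound at a fixed scale]\label{thm:fixed}
Let $n\ge2$ and $\alpha\ne0$, and let $g$ be a complete metric on $\SPD(n)$ with
property $\Cv{\alpha}$. Then
\begin{equation}\label{eq:test}
\int_0^1K_g(P_\varepsilon)^{1/2}\,\mathrm d\varepsilon=\infty .
\end{equation}
In particular, for every $\nu>0$,
\[
\limsup_{\varepsilon\to0}\
K_g(P_\varepsilon)\,
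\frac{\log^{2+\nu}\kappa(P_\varepsilon)}{\kappa(P_\varepsilon)^2}=\infty .
\]
\end{theorem}

\begin{proof}
Let $f(P):=e_1^\top P^{2\alpha}e_1$ and $Q:=2^{-1/(2\alpha)}I$. Then $f$ is
geodesically convex, $f(Q)=1/2$ and $f(P_\varepsilon)=1$. The Euclidean gradient
of $f$ at $P_\varepsilon$ is $2\alpha\,e_1e_1^\top$. Let $r(\varepsilon)>0$ be
the $g$-distance from $Q$ to $P_\varepsilon$. By the Hopf--Rinow theorem, these
points are joined by a minimizing geodesic, and $r(\varepsilon)\to\infty$ as
$\varepsilon\to0$. Convexity along this geodesic gives
\[
\frac12\le r(\varepsilon)\,\|\grad f(P_\varepsilon)\|_g
\le\frac{2|\alpha|\,r(\varepsilon)}
{\lambda_{\min}(M_g(P_\varepsilon))^{1/2}} .
\]
The function $r$ is locally Lipschitz, and the curve
$\varepsilon\mapsto P_\varepsilon$ has unit Frobenius speed. Hence, almost
everywhere,
\[
|r'(\varepsilon)|\le\lambda_{\max}(M_g(P_\varepsilon))^{1/2}
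\le4|\alpha|\,r(\varepsilon)\,K_g(P_\varepsilon)^{1/2}.
\]
Dividing by $r$ and integrating proves \eqref{eq:test}. The last assertion
follows because $\varepsilon^{-1}\log^{-1-\nu/2}(1/\varepsilon)$ is integrable
near $0$.
\end{proof}

To show that the test is sharp for Gaussian losses, we use the metric induced on
the graph of a barrier function. Graph metrics are classical, and they have been
used for sampling by Hartmann, Girolami and Klami \cite{hartmann}.

\begin{proposition}[Sharpness of the integral test]\label{prop:graph}
Let $\eta:\mathbb R\to(0,\infty)$ be smooth and satisfy $-\eta/n\le\eta'\le0$.
There is a complete metric $g$ with property $\Cv{1/2}$ such that
\begin{equation}\label{eq:graphbound}
K_g(P)\le1+n\,\kappa(P)^2\,\eta\bigl(\log\kappa(P)\bigr)^2
\qquad\text{whenever }\lambda_{\max}(P)=1
\end{equation}
if and only if $\int_0^\infty\eta(s)\,\mathrm ds=\infty$. In that case, $g$ can
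be chosen with nonnegative sectional curvature.
\end{proposition}

\begin{proof}
If \eqref{eq:graphbound} holds, the integral in \eqref{eq:test} is at most
$1+\sqrt n\int_0^\infty\eta$. Thus the condition is necessary.

Conversely, suppose that $\int_0^\infty\eta=\infty$, and define
\[
\psi(P):=\int_0^{-\log\det P}\eta(s)\,\mathrm ds,\qquad
g_P(X,Y):=\tr(XY)+D\psi(P)[X]\,D\psi(P)[Y].
\]
Below, $\eta$ and $\eta'$ are evaluated at $-\log\det P$, and
$\widehat X:=P^{-1/2}XP^{-1/2}$. The Euclidean derivatives of $\psi$ are
\[
\nabla\psi(P)=-\eta\,P^{-1},\qquad
D^2\psi(P)[X,X]=\eta\,\|\widehat X\|_F^2+\eta'\,(\tr\widehat X)^2 .
\]
Since $(\tr\widehat X)^2\le n\|\widehat X\|_F^2$, the assumption on $\eta'$ gives
\begin{equation}\label{eq:psi}
0\le D^2\psi(P)[X,X]\le\eta\,\|\widehat X\|_F^2 .
\end{equation}

The metric $g$ is induced on the graph of $\psi$ in the Euclidean space
$\Sym(n)\times\mathbb R$. This graph is closed, because $\psi(P)\to\infty$ when
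$P$ tends to a singular matrix. Hence $g$ is complete. As $\psi$ is convex, the
Gauss equation shows that $g$ has nonnegative sectional curvature. The geodesic
equation of a graph gives
\[
\Gamma_P(X,X)=-\frac{D^2\psi(P)[X,X]}{1+\|\nabla\psi(P)\|_F^2}\,\nabla\psi(P)
=\frac{\eta\,D^2\psi(P)[X,X]}{1+\eta^2\|P^{-1}\|_F^2}\,P^{-1}.
\]
By \eqref{eq:psi}, this matrix is positive semidefinite, and
\[
\tr\bigl(P^{-1}\Gamma_P(X,X)\bigr)
\le\frac{\eta^2\|P^{-1}\|_F^2}{1+\eta^2\|P^{-1}\|_F^2}\,\|\widehat X\|_F^2
\le\|\widehat X\|_F^2 .
\]
Thus \eqref{eq:conv} holds.

Finally, $M_g(P)$ is a rank-one perturbation of the identity, and
$K_g(P)=1+\eta^2\|P^{-1}\|_F^2$. If $\lambda_{\max}(P)=1$, then
$\|P^{-1}\|_F^2\le n\kappa(P)^2$ and $-\log\det P\ge\log\kappa(P)$. Since $\eta$
is nonincreasing, \eqref{eq:graphbound} follows.
\end{proof}

For example, $\eta(s)=1/(n+\log(1+e^s))$ satisfies the hypotheses and has a
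divergent integral. It gives
\[
K_g(P)\le1+\frac{n\,\kappa(P)^2}{(n+\log\kappa(P))^2}
\qquad\text{whenever }\lambda_{\max}(P)=1 .
\]
This also shows that the supremum over $\tau$ cannot be dropped from
Theorem~\ref{thm:main}.

\section{Conclusion}

In this paper, we determined how much of the behavior of the AP geometries is
available to complete metrics on $\SPD(n)$. Under the convexity property
$\Cv{\alpha}$, the worst-case condition number for least squares over minimizers
of condition number $\kappa$ is at least $\kappa^2$. This value is attained for
$0<|\alpha|\le1$, and the worst case becomes infinite if the scalar curvature is
nonnegative. Normalizing the minimizer does not change the exponent. The reason
for the exact bound is that convexity of the Gaussian losses makes dilations
volume nondecreasing, with equality only for the AI connection. We have not
determined the exact minimax value for $|\alpha|>1$, nor whether a complete
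metric with property $\Cv{\alpha}$ that is not homogeneous can satisfy
$K_g(P)\le\kappa(P)^2$ everywhere.

\appendix
\section{Proof of Lemma~\ref{lem:hol}}\label{app:hol}

\begin{proof}
Let $g$ be parallel for $\nabla^{\AI}$. Then every curvature operator
$Z\mapsto-\frac14[[X,Y],Z]$ at $I$ is skew-adjoint for $g_I$. Commutators of
symmetric matrices span the skew-symmetric matrices, since
\[
[e_ie_i^\top,\;e_ie_j^\top+e_je_i^\top]=e_ie_j^\top-e_je_i^\top,\qquad i\ne j .
\]
Hence $g_I$ is invariant under $Z\mapsto OZO^\top$ for all
$O\in\mathrm{SO}(n)$. Under this action, $\Sym(n)$ is the sum of the scalar
matrices and the traceless matrices, and these are inequivalent irreducible real
representations. The self-adjoint operator $M_g(I)$ commutes with the action, so
it preserves both summands and is a scalar on each. Therefore $g_I=g^{a,b}_I$ for
some $a>0$ and $b$ with $a+nb>0$. The metrics $g$ and $g^{a,b}$ are parallel for
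the same connection and agree at $I$. Since $\SPD(n)$ is connected, they agree
everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{wiesel} A.~Wiesel.
Geodesic convexity and covariance estimation.
\emph{IEEE Trans. Signal Process.} 60 (2012), 6182--6189.

\bibitem{pennec} X.~Pennec, P.~Fillard and N.~Ayache.
A Riemannian framework for tensor computing.
\emph{Int. J. Comput. Vis.} 66 (2006), 41--66.

\bibitem{sra} S.~Sra and R.~Hosseini.
Conic geometric optimization on the manifold of positive definite matrices.
\emph{SIAM J. Optim.} 25 (2015), 713--739.

\bibitem{boumal} N.~Boumal.
\emph{An Introduction to Optimization on Smooth Manifolds}.
Cambridge University Press, 2023.

\bibitem{han} A.~Han, B.~Mishra, P.~Jawanpuria and J.~Gao.
On Riemannian optimization over positive definite matrices with the
Bures--Wasserstein geometry.
\emph{Advances in Neural Information Processing Systems} 34 (2021).
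arXiv:2106.00286.

\bibitem{zhou} D.~Zhou, K.~Yano and M.~Sugiyama.
Riemannian optimization over symmetric positive definite matrices with the
Alpha-Procrustes geometry. arXiv:2605.00396, 2026.

\bibitem{minh} H.~Q.~Minh.
Alpha Procrustes metrics between positive definite operators: a unifying
formulation for the Bures--Wasserstein and Log-Euclidean/Log-Hilbert--Schmidt
metrics. \emph{Linear Algebra Appl.} 636 (2022), 25--68.

\bibitem{li} Y.~Li, B.~Mishra, P.~Jawanpuria and C.~Mostajeran.
Optimization over covariance matrices with a parameterized metric.
arXiv:2609.17089, 2026.

\bibitem{hiai} F.~Hiai and D.~Petz.
Riemannian metrics on positive definite matrices related to means.
\emph{Linear Algebra Appl.} 430 (2009), 3105--3130.

\bibitem{tp23} Y.~Thanwerdas and X.~Pennec.
$\mathrm O(n)$-invariant Riemannian metrics on SPD matrices.
\emph{Linear Algebra Appl.} 661 (2023), 163--201.

\bibitem{tp19} Y.~Thanwerdas and X.~Pennec.
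Is affine-invariance well defined on SPD matrices? A principled continuum of
metrics. In \emph{Geometric Science of Information}, Springer, 2019.

\bibitem{bhatia} R.~Bhatia.
\emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{arsigny} V.~Arsigny, P.~Fillard, X.~Pennec and N.~Ayache.
Geometric means in a novel vector space structure on symmetric positive-definite
matrices. \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 328--347.

\bibitem{zorich} V.~A.~Zorich.
Admissible order of growth of the quasiconformality characteristic in
Lavrent'ev's theorem. \emph{Dokl. Akad. Nauk SSSR} 181 (1968).

\bibitem{hartmann} M.~Hartmann, M.~Girolami and A.~Klami.
Lagrangian manifold Monte Carlo on Monge patches.
In \emph{Proceedings of AISTATS}, 2022.

\end{thebibliography}
\end{document}
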